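\documentclass[]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\walksat}{{\tt WalkSAT}}
\newcommand{\ex}{{\bf E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{Breaking the Tie Between Two Hidden Assignments:\\ WalkSAT at High Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2-hidden 3-SAT formula on $n$ variables consists of $rn$ random clauses satisfied by both a hidden assignment $A$ and its complement $\overline{A}$. Achlioptas, Jia and Moore proposed these formulas as benchmarks because the two attractions cancel. They asked how long \walksat\ stays at the midpoint between $A$ and $\overline{A}$, and what happens when $r$ grows with $n$. We answer both questions for $(\ln n)^{C}\le r\le n^{o(1)}$. From a random start, and with any fixed probability $0<p<1$ of a greedy flip, \walksat\ leaves the midpoint after $\Theta(n\ln n/\sqrt r)$ flips. If $p>1/4$ it finds a hidden assignment after a linear number of flips, whose leading constant we compute. If $p<1/4$ it needs exponential time. At large \emph{constant} density we prove the same waiting time and the same threshold under two modifications: the formula is regular, and the greedy rule is softened as in {\tt probSAT}, with inverse temperature of order $1/\sqrt r$. For $p>1/4$ the running time is then $\Theta(n\ln n)$. The proofs follow a signed perturbation along the run, and use neither reversibility nor monotonicity.
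\end{abstract}

\section{Introduction}

Incomplete satisfiability solvers have to be tested on formulas that are known to be satisfiable. The obvious generator picks an assignment $A$ and then draws random clauses that $A$ satisfies. Its output betrays $A$, since the literals that agree with $A$ are more frequent than the others. Achlioptas, Jia and Moore~\cite{AJM} removed this bias by hiding the complement $\overline{A}$ as well. Their \emph{2-hidden} formula of density $r$ has $rn$ independent clauses, each uniform among the 3-clauses satisfied by both $A$ and $\overline{A}$. A local search started at random sits halfway between the two assignments and is pulled toward neither. In their experiments near the satisfiability threshold, these formulas were about as hard for \walksat\ as formulas with nothing hidden.

The midpoint may nevertheless be unstable. Two of the four problems that close~\cite{AJM} are to determine how long \walksat\ remains there, and to study 2-hidden formulas with $\omega(n)$ clauses. This paper shows that at high density the midpoint is unstable, and finds the time that \walksat\ needs to break the tie.

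We take \walksat~\cite{SKC} in the following form. The \emph{break count} $b_i$ of a variable $i$ is the number of clauses in which it supplies the only true literal. Each step picks a uniformly random violated clause. With probability $1-p$ it flips a random variable of that clause. With probability $p$ it flips one of least break count, breaking ties uniformly. There are no restarts, and break count zero receives no special treatment. The experiments of~\cite{AJM} use $p=1/2$. Progress is measured by the \emph{overlap} $m\in[-1,1]$, the fraction of variables that agree with $A$ minus the fraction that disagree. We say that the search \emph{leaves the midpoint} when $|m|$ first reaches $1/\sqrt r$. As usual, w.h.p.\ means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{thm:hard}
For every $0<p<1$ there is a constant $C$ with the following property. Let $(\ln n)^C\le r\le n^{o(1)}$, and run \walksat\ on a 2-hidden formula of density $r$ from a uniformly random assignment. Then w.h.p.:
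\begin{enumerate}
\item[(a)] it leaves the midpoint after at least $n\ln n/(C\sqrt r)$ and at most $Cn\ln n/\sqrt r$ flips;
\item[(b)] if $p>1/4$, it finds $A$ or $\overline{A}$ after $(\gamma(p)+o(1))\,n$ flips, where
\[ \gamma(p)=\frac{3}{2(1-p)}\,\ln\frac{3p}{4p-1}\enspace ; \]
\item[(c)] if $p<1/4$, it finds no satisfying assignment within $e^{n/C}$ flips.
\end{enumerate}
\end{theorem}

With $p=1/2$ the search takes about $1.216\,n$ flips, and only $o(n)$ of them are spent at the midpoint.

At constant density the waiting time dominates, and the average variable is flipped order $\ln n$ times before the tie is broken. We can treat this regime after two modifications. First, we use the \emph{soft rule}: a greedy step picks the variable $i$ of the clause with probability proportional to $e^{-\beta b_i}$. This is the exponential rule of {\tt probSAT}~\cite{BS}, and $\beta=\infty$ gives back \walksat. Second, we equalize the degrees. For $r$ divisible by $6$, a \emph{regular} 2-hidden formula has $r$ layers of $n$ clauses. In each layer, three independent random permutations list the first, second and third variables of the clauses. The literals of a clause can take six patterns of truth values under $A$, and each pattern is used in $r/6$ layers. The few clauses with a repeated variable are discarded.

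\begin{theorem}\label{thm:soft}
For every $0<p<1$ and $\beta_0>0$ there is a constant $C$ with the following property. Let $C\le r\le n^{o(1)}$, and run the soft rule with $\beta=\beta_0/\sqrt r$ on a regular 2-hidden formula of density $r$, from a uniformly random assignment. Then w.h.p.\ (a) and (c) hold, and if $p>1/4$ the search finds $A$ or $\overline{A}$ within $C(n+n\ln n/\sqrt r)$ flips. The two upper bounds hold from every initial assignment.
\end{theorem}

For fixed large $r$ and $p>1/4$, the running time from a random start is therefore $\Theta(n\ln n)$. Neither theorem determines the waiting time of unmodified \walksat\ at constant density, and neither applies near the satisfiability threshold.

The waiting time is easy to guess. Variables that agree with $A$ have break counts larger by $rm/2$ on average than those that do not, against a spread of order $\sqrt r$. So $m$ should grow by a constant factor every $n/\sqrt r$ flips, starting from $n^{-1/2}$. However, $m$ is not a Markov process. Estimates that hold for all assignments cannot detect an overlap below $1/\sqrt r$, which is far above the fluctuations that start the growth. The search is not reversible, and the negated literals destroy monotonicity.

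We therefore follow the \emph{sensitivity} of the run to its starting point. We attach to the search a signed vector, the tangent process, which represents the gradient of its transition probabilities exactly. As long as the search stays near the midpoint, this vector grows exponentially in the direction of $A$. The gradient of a probability is bounded, so the search is unlikely to stay.

Earlier rigorous analyses of \walksat\ on random formulas mostly concern the case $p=0$~\cite{ABS,CF,B+}. In particular, Alekhnovich and Ben-Sasson~\cite{ABS} showed that it takes exponential time on dense formulas with one hidden assignment; part (c) is a drift argument of the same kind. Bulatov and Skvortsov~\cite{BSk} found the density at which hill climbing solves formulas with one hidden assignment, where there is no tie to break. Spectral methods solve dense 2-hidden formulas (see~\cite{FPV}), so what is new here is that local search does. For reversible Glauber dynamics, Liu et al.~\cite{LMRRW} proved that a planted signal with the same symmetry is weakly recovered in about $n^5$ steps, and Paliy and Sohn~\cite{PS} proved mixing within a phase in $O(n\ln n)$ steps from a start that is already correlated with the signal. See also~\cite{sym} for mixing modulo a symmetry and~\cite{GS} for majority dynamics. Our method combines two old ideas: intertwining a gradient with a Markov semigroup (see~\cite{CJ} for jump processes), and the invariant cones of hyperbolic dynamics.

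Section~\ref{sec:picture} describes the search away from the midpoint. Section~\ref{sec:tangent} constructs the tangent process and gives a criterion for leaving the midpoint. Section~\ref{sec:times} verifies the criterion for both rules and proves the lower bound in (a).

\section{A picture of the search}
\label{sec:picture}

Assignments are vectors $x\in\{\pm1\}^n$, and $x^j$ is $x$ with variable $j$ flipped. By symmetry we take $A=(1,\dots,1)$, so that $m=m(x)$ is the average of the $x_i$. A clause is an ordered triple of distinct variables with signs $s_i=\pm 1$ that are not all equal, and its literal on $i$ is true if $s_ix_i=1$. Let $U(x)$ be the number of violated clauses and $u_i(x)$ the number of those that contain $i$. Put
\[ d=3r,\qquad \Lambda=d^{3/2}\enspace . \]
Throughout, $d$ exceeds a sufficiently large constant, $d\le n^{o(1)}$, and $n$ is large. Constants $c,C$ and those hidden in $O(\cdot)$ may depend on $p$ and $\beta_0$, but never on $d$ or $n$. This section and the next apply to both rules.

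\subsection{Typical formulas}

Let $e(S)$ be the number of clauses with at least two variables in the set $S$. A formula is \emph{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] For each of the six sign patterns and all $f_1,f_2,f_3:[n]\to[-1,1]$, with averages $\bar f_1,\bar f_2,\bar f_3$, the sum of $f_1(i)f_2(j)f_3(k)$ over the clauses $(i,j,k)$ with that pattern is $(rn/6)\bar f_1\bar f_2\bar f_3+O(n\sqrt d)$.
\item[(T2)] There are at most $rn$ clauses, and each variable is in at most $2d$ of them.
\item[(T3)] If $|S|\le nd^{-1/10}$ then $e(S)\le d^{19/20}|S|$.
\item[(T4)] Every ball of radius $4$ in the clause--variable incidence graph contains at most one cycle. In particular, two variables share at most two clauses.
\item[(T5)] Each variable supplies the only positive literal of at least $d/7$ clauses, and the only negative literal of at least $d/7$ clauses.
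\end{enumerate}

\begin{lemma}\label{lem:typical}
The formulas in Theorems~\ref{thm:hard} and~\ref{thm:soft} are typical w.h.p.
\end{lemma}

\begin{proof}
By multilinearity it suffices to check (T1) for the $8^n$ triples of $\pm1$-valued functions. Exposing the clauses, or the entries of the permutations, one at a time gives a martingale with $O(dn)$ bounded steps. By Azuma's inequality a deviation of $Cn\sqrt d$ has probability at most $e^{-5n}$ when $C$ is large. In the regular model, w.h.p.\ no variable lies in two discarded clauses, so discarding them does not affect (T1). Properties (T2) and (T5) are then immediate for regular formulas. They follow from Chernoff's bound for 2-hidden formulas with $r\ge\ln^2n$.

For (T3), let $|S|=s\le nd^{-1/10}$ and $\ell=\lceil d^{19/20}s\rceil$. In both models
\[ \Pr[e(S)\ge \ell]\le\binom{rn}{\ell}\left(\frac{3s^2}{n^2}\right)^{\ell}\le\left(\frac{e\,d^{1/20}s}{n}\right)^{\ell}\le\left(\frac sn\right)^{\ell/3}, \]
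and the sum of this over all nonempty $S$ is $o(1)$. For (T4), expose a ball edge by edge. It has $n^{o(1)}$ edges, so two of them close cycles with probability at most $n^{-2+o(1)}$.
\end{proof}

In the rest of Sections~\ref{sec:picture} and~\ref{sec:tangent} the formula is fixed and typical.

\subsection{Away from the midpoint}

The \emph{bias} at $x$ is the probability that the next flip increases $m$ minus the probability that it decreases $m$. We state the estimates for $m>0$; the case $m<0$ is symmetric.

\begin{lemma}\label{lem:mean}
Let $\bar b_i=d(3+2mx_i-m^2)/24$. For every $x$,
\begin{equation}\label{eq:mean}
U(x)=\frac{dn(1-m^2)}{24}+O(n\sqrt d),\qquad \sum_i|b_i-\bar b_i|=O(n\sqrt d)\enspace .
\end{equation}
If $0<m\le1-\epsilon$ and $d$ is large in terms of $\epsilon$, the bias is
\begin{equation}\label{eq:bias}
p-\frac{(1-p)m}{3}+O\!\left(\frac{1}{\epsilon m\sqrt d}\right)\enspace .
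\end{equation}
\end{lemma}

\begin{proof}
A clause $(i,j,k)$ is violated exactly when its sign pattern is $-(x_i,x_j,x_k)$. So a violated clause always contains variables of both values. By (T1), the numbers of violated clauses with two variables equal to $+1$, and with one, are
\[ \frac{1\pm m}{2}\cdot\frac{dn(1-m^2)}{24}+O(n\sqrt d)\enspace . \]
This gives $U$, and shows that a random flip has bias $-m/3+O(1/(\epsilon\sqrt d))$.

The pattern that makes $i$ the only true literal is one of the six unless $x_j=x_k=-x_i$, and $\bar b_i=(d/6)(1-(1-mx_i)^2/4)$. So (T1), with the sign of $b_i-\bar b_i$ included in the test function, gives the second estimate in~\eqref{eq:mean}. It follows that only $O(n/(m\sqrt d))$ variables have $|b_i-\bar b_i|>dm/24$. By (T1) they lie in $O(n\sqrt d/m)$ clauses. In any other violated clause, the variables equal to $-1$ have break counts smaller by at least $dm/12$ than those equal to $+1$. A greedy flip there increases $m$, except with probability at most $2e^{-\beta dm/12}=O(1/(m\sqrt d))$.
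\end{proof}

\begin{lemma}\label{lem:end}
If $p>1/4$, there is an $\epsilon>0$ such that every $x$ with $1-\epsilon\le m<1$ violates a clause and has bias at least $(4p-1)/6$.
\end{lemma}

\begin{proof}
By (T3) for small sets and (T1) for large ones, every set $S$ satisfies
\begin{equation}\label{eq:sparse}
e(S)\le\bigl(|S|/n+O(d^{-1/20})\bigr)\,d|S|\enspace .
\end{equation}
Let $S$ be the set of variables equal to $-1$, and $s=|S|$. Fix a small $\eta>0$ and take $\epsilon$ much smaller than $\eta^2$. Call a variable \emph{crowded} if more than $\eta d$ of its clauses contain another variable that is in $S$. There are at most $\eta s$ crowded variables. Otherwise we could choose a set $S'$ of them with $\eta s\le|S'|\le s$, and $e(S\cup S')\ge\eta^2ds/3$ would contradict~\eqref{eq:sparse}.

By (T5) and~\eqref{eq:sparse}, at least $ds/8$ clauses are violated. All but $3\eta ds$ of them have exactly one variable in $S$ and no crowded variable. Consider such a clause. Its variable in $S$ has break count at most $\eta d$, because any clause that this variable alone satisfies is satisfied under $A$ by another member of $S$. Its other two variables have break counts at least $d/7-\eta d$, by (T5). So the bias is at least $p-(1-p)/3-O(\eta)-O(e^{-\beta d/8})$.
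\end{proof}

By~\eqref{eq:bias} we can fix a constant $\theta_0\ge2$ such that, with
\[ \theta=\theta_0/\sqrt d\enspace , \]
the bias is at least $p/2$ whenever $\theta\le m\le p/2$. Each flip changes $m$ by $\pm2/n$, so comparison with a biased random walk gives the following three facts.

\paragraph{There is no return.} From $|m|\ge5\theta/2$, the probability of reaching $|m|\le2\theta$ within $n^2$ flips is at most $n^2e^{-c\theta n}\le e^{-\sqrt n}$.

\paragraph{For $p>1/4$ the search finishes.} By Lemmas~\ref{lem:mean} and~\ref{lem:end}, the bias is at least a positive constant for all $\theta\le m<1$. So from $|m|\ge3\theta/2$ the search w.h.p.\ reaches $A$ or $\overline{A}$ in $O(n)$ flips. Suppose that $d\to\infty$, and let
\[ g(m)=\int_0^m\frac{{\rm d}y}{2\,(p-(1-p)y/3)},\qquad\mbox{so that}\quad g(1)=\gamma(p)\enspace . \]
For fixed $\epsilon>0$, each flip in the range $\epsilon/2\le m\le 1-\epsilon$ increases $n\,g(m)$ by $1+o(1)$ in expectation. W.h.p.\ the stretches before $m$ reaches $\epsilon$ and after it reaches $1-\epsilon$ take $O(\epsilon n)$ flips, and $m$ does not fall from $\epsilon$ to $\epsilon/2$. By Azuma's inequality, the passage from $3\theta/2$ to $1$ takes $(\gamma(p)+o(1))n$ flips w.h.p.

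\paragraph{For $p<1/4$ the search stalls.} The main term of~\eqref{eq:bias} is negative beyond $m^*=3p/(1-p)<1$. Fix $m^*<m_1<m_2<1$. Each attempt to cross from $|m|=m_1$ to $|m|=m_2$ succeeds with probability at most $e^{-cn}$, and by~\eqref{eq:mean} no assignment with $|m|\le m_2$ is satisfying. This proves (c) in both theorems.

\medskip
It remains to bound the time needed to reach $|m|=3\theta/2$.

\subsection{How a flip changes the break counts}

For $k\ne j$, let $W_{kj}=b_k(x^j)-b_k(x)$. This is the sum of $s_jx_j$ over the clauses containing $j$ and $k$ in which the literal of $k$ is true and the third literal is false. Let $W'_{kj}$ be the number of these clauses, and set $W_{jj}=W'_{jj}=0$. Over the six patterns, a product of two signs has mean $-1/3$, and a product of one or three has mean $0$. The corresponding averaged matrices are therefore
\begin{equation}\label{eq:wbar}
\overline{W}_{kj}=-\frac{d}{6n}\,(x_k-m)\,x_j,\qquad \overline{W}{}'_{kj}=\frac{d}{2n}\left(1+\frac{mx_k}{3}\right)\enspace .
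\end{equation}

\begin{lemma}\label{lem:spectral}
For every $x$ and $q\ge2$, the matrices $W-\overline{W}$ and $W'-\overline{W}{}'$ have norm $O(d^{\,1-1/(20q)})$ on $\ell^q$.
\end{lemma}

\begin{proof}
Both have norm $O(d)$ on $\ell^\infty$, so by Riesz--Thorin interpolation it suffices to prove the bound $O(d^{39/40})$ on $\ell^2$. We treat small and large coordinates separately, in the spirit of~\cite{FKS}. Split each of two unit vectors into the coordinates of size at most $d^{1/10}/\sqrt n$ and the rest. By (T1), the two small parts contribute $O(d^{1/2+1/5})$ to the bilinear form. Each large part is supported on a set $S$ with $|S|\le nd^{-1/5}$. On the rows or columns in $S$, the matrices~\eqref{eq:wbar} have norm $O(d^{9/10})$.

The entries of $W$ and $W'$ are dominated by those of the symmetric matrix $J$ that counts shared clauses, and $J$ has row sums at most $4d$. It remains to bound $J$ on the rows in $S$. Recall that the squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Let $S'$ consist of $S$ and all $k$ with $\sum_{j\in S}J_{jk}>d^{19/20}$. The columns outside $S'$ then contribute at most $2d^{39/40}$. Also $|S'|\le5d^{1/20}|S|\le nd^{-1/10}$. By (T3), every subset of $S'$ has a vertex of $J$-degree at most $6d^{19/20}$ within that subset. Removing such vertices one at a time writes the block $S'\times S'$ as $J_0+J_0^{\top}$, where $J_0$ has row sums at most $6d^{19/20}$ and column sums at most $4d$. This block has norm $O(d^{39/40})$.
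\end{proof}

\section{The tangent process}
\label{sec:tangent}

From now on the search runs in continuous time, and each violated clause is selected at rate $1$. A \emph{move} is a pair $\mu=(a,j)$ of a clause and one of its variables. It is \emph{available} at $x$ if $a$ is violated. Its rate $\pi_\mu(x)$ then lies in $[(1-p)/3,1]$, and otherwise it is $0$. We write $x^\mu=x^j$, $x_\mu=x_j$ and $D_\mu f(x)=D_jf(x)=f(x^j)-f(x)$. The search $X_t$ has generator $Lf=\sum_\mu\pi_\mu D_\mu f$ and semigroup $P_t$.

\subsection{Definition}

Call the moves $\mu=(a,j)$ and $\nu=(a',i)$ \emph{adjacent}, written $\mu\sim\nu$, if $i\in a$ or $j\in a'$. Each move is adjacent to at most $12d$ moves, itself included. Non-adjacent moves do not affect each other's availability, though they may affect each other's rates. For an available move $\mu$ and a variable $i$, put
\[ \rho_{\mu i}=\sum_\nu\pi_\nu(x),\qquad \delta_{\mu i}=\sum_\nu\bigl(\pi_\nu(x^\mu)-\pi_\nu(x)\bigr)\enspace , \]
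where both sums run over the moves $\nu\not\sim\mu$ that flip $i$. If $\rho_{\mu i}=0$ then $\delta_{\mu i}=0$, and we omit such terms below. Otherwise $0\le1+\delta_{\mu i}/\rho_{\mu i}\le3/(1-p)$. Since $D_if(x^\mu)-D_if(x)=D_\mu f(x^i)-D_\mu f(x)$, we have
\begin{align}
D_\mu Lf(x)={}&\sum_{\nu\sim\mu}\bigl[\pi_\nu(x^\mu)D_\nu f(x^\mu)-\pi_\nu(x)D_\nu f(x)\bigr]+\sum_i\delta_{\mu i}D_if(x)\nonumber\\
&+\sum_i(\rho_{\mu i}+\delta_{\mu i})\bigl[D_\mu f(x^i)-D_\mu f(x)\bigr]\enspace .\label{eq:commute}
\end{align}

The \emph{tangent process} $v_t$ is a real vector indexed by the moves available at $X_t$. When the search, at $x$, makes a move $\nu$ that flips $i$, the new vector is
\begin{equation}\label{eq:jump}
v'_\mu=\begin{cases}(1+\delta_{\mu i}/\rho_{\mu i})\,v_\mu&\mbox{if }\mu\not\sim\nu,\\[2pt] v_\nu\,\pi_\mu(x^\nu)/\pi_\nu(x)&\mbox{if }\mu\sim\nu.\end{cases}
\end{equation}
Between moves it follows the linear equation
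\begin{equation}\label{eq:flow}
\frac{{\rm d}v_\mu}{{\rm d}t}=(Mv)_\mu-v_\mu\sum_i\delta_{\mu i}+\sum_{\nu\sim\mu}(\pi_\nu v_\mu-\pi_\mu v_\nu)\enspace ,
\end{equation}
where $(Mv)_\nu=u_i^{-1}\sum_\mu\delta_{\mu i}v_\mu$ for each available move $\nu$ that flips $i$. Let $\LL$ be the generator of the pair $(X_t,v_t)$, and write $\langle v,Df(x)\rangle=\sum_\mu v_\mu D_\mu f(x)$.

\begin{lemma}\label{lem:mart}
For every $f$ and $T$, the process $\langle v_t,DP_{T-t}f(X_t)\rangle$, $0\le t\le T$, is a martingale.
\end{lemma}

\begin{proof}
We compute the coefficient of $v_\mu$ in $\LL\langle v,Df\rangle$. The jumps~\eqref{eq:jump} contribute
\[ \sum_i\bigl[(\rho_{\mu i}+\delta_{\mu i})D_\mu f(x^i)-\rho_{\mu i}D_\mu f(x)\bigr]+\sum_{\nu\sim\mu}\bigl[\pi_\nu(x^\mu)D_\nu f(x^\mu)-\pi_\nu(x)D_\mu f(x)\bigr]\enspace , \]
and the flow~\eqref{eq:flow} contributes
\[ \sum_i\delta_{\mu i}\bigl[D_if(x)-D_\mu f(x)\bigr]+\sum_{\nu\sim\mu}\pi_\nu(x)\bigl[D_\mu f(x)-D_\nu f(x)\bigr]\enspace . \]
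The sum is~\eqref{eq:commute}. Thus $\LL\langle v,Df\rangle=\langle v,DLf\rangle$, and we apply this to $P_{T-t}f$. Integrability holds because, for fixed $n$, the size of $v_t$ is at most exponential in $t$ and in the number of moves.
\end{proof}

\subsection{One direction grows}

Let $N=dn$, which bounds the number of moves. Define the \emph{signal}, the \emph{mass} and the norms of $v$ by
\[ \sigma=-\frac1N\sum_\mu x_\mu v_\mu,\qquad\zeta=\frac1N\sum_\mu v_\mu,\qquad\|v\|_q^q=\frac1N\sum_\mu|v_\mu|^q\enspace . \]
The signal is proportional to $\langle v,Dm\rangle$, so it measures how strongly $v$ points toward $A$.

In a violated clause $a$, the rate of the move $(a,i)$ is a function $\psi_i(b)$ of the triple $b$ of break counts. Let $\tau_a$ be the largest change in any $\psi_i$ when each of the three counts is shifted by an integer of size at most $2$. For $i,k\in a$, define $G_{aik}$ and $G'_{aik}$ by
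\[ \psi_i(b+ze_k)-\psi_i(b)=z\,G_{aik}+|z|\,G'_{aik}\qquad(z=\pm1)\enspace , \]
where $e_k$ is a unit vector. Both are at most $\tau_a$ in absolute value. For either rule $\sum_iG_{aik}=0$, and $G_{aik}\ge0$ when $i\ne k$. In the rest of this section, sums over clauses run over the violated ones. Let
\[ \lambda(x)=\frac{d}{3n}\sum_a\ \sum_{i,k\in a:\,x_i\ne x_k}G_{aik}\,(1-mx_k)\enspace . \]
Given constants $0<c_0\le C_0$ and a number $B\ge1$, call $x$ \emph{responsive} if
\begin{enumerate}
\item[(R1)] $\sum_{a\ni i}\tau_a\le Bu_i/\sqrt d$ for every variable $i$, and
\item[(R2)] $c_0\Lambda\le\lambda(x)\le C_0\Lambda$.
\end{enumerate}
For \walksat, (R1) says that no variable is involved in too many near-ties, and (R2) says that there are enough ties overall. We set
\[ C_1=12C_0/c_0,\qquad Q=20(C_1+4),\qquad K=B^2\Lambda\, d^{-1/(20Q)}\enspace , \]
and for the rest of this section we let constants depend on $c_0$ and $C_0$ as well.

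\begin{lemma}\label{lem:drift}
At a responsive assignment, for $q=2$ and $q=Q$,
\begin{align}
\LL\sigma&=\lambda(x)\,\sigma+O\bigl(B\Lambda|\zeta|+K\|v\|_2\bigr),\label{eq:dsigma}\\
\LL\zeta&=O\bigl(d\,\|v\|_2\bigr),\label{eq:dzeta}\\
\LL\|v\|_q^q&\le CK\|v\|_q^q+CB\Lambda\,(|\sigma|+|\zeta|)\,\|v\|_q^{q-1}\enspace .\label{eq:dnorm}
\end{align}
\end{lemma}

\begin{proof}
We first show that $M$ is close to having rank two:
\begin{equation}\label{eq:split}
Mv=\sigma\xi+\zeta\xi'+Rv,\qquad\|\xi\|_\infty,\|\xi'\|_\infty\le CB\Lambda,\qquad\|Rv\|_q\le CK\|v\|_q\enspace ,
\end{equation}
where $\xi$ has signal $\lambda(x)$.

Call a violated clause $a'$ \emph{plain} for the available move $\mu=(a,j)$ if it is disjoint from $a$ and the incidence graph has at most one path of length $3$ from $j$ to $a'$. Flipping $j$ then changes at most one break count of $a'$, by at most one, and $W'_{kj}=|W_{kj}|$ for $k\in a'$. So for $i\in a'$ the clause contributes exactly
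\[ \sum_{k\in a'}\bigl(G_{a'ik}W_{kj}+G'_{a'ik}W'_{kj}\bigr) \]
to $\delta_{\mu i}$. If $a'$ is not plain, this expression is off by $O(1)$.

Each $\mu$, and each $a'$, belongs to $O(d)$ pairs that are not plain. This is clear for pairs in which the two clauses meet. For the others, take a breadth-first tree rooted at $j$ or at $a'$. By (T4), at most one edge near the root is outside this tree. One of the two paths uses that edge, and not as its first edge. This leaves $O(d)$ clauses $a'$ for a given $j$, and $O(1)$ variables $j$ for a given $a'$. The errors thus form a matrix on moves with absolute row and column sums $O(d)$. In $M$ this matrix is followed by averaging over the moves at each variable, which increases no $\ell^q$ norm. Hence
\[ Mv=\Gamma WV+\Gamma'W'V+R_0v,\qquad\|R_0v\|_q\le Cd\,\|v\|_q\enspace . \]
Here $V_j$ is the sum of $v_\mu$ over the moves that flip $j$. For a move $\nu$ that flips $i$, we have put $(\Gamma w)_\nu=u_i^{-1}\sum_{a\ni i}\sum_{k\in a}G_{aik}w_k$, and $\Gamma'$ is defined likewise from $G'$.

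Normalize the norms of vectors indexed by variables with the factor $1/n$. Then $\|V\|_q\le2d\|v\|_q$. By (R1), $\Gamma$ and $\Gamma'$ have absolute row sums at most $3B/\sqrt d$ and column sums at most $6B\sqrt d$. Between the normalized spaces their norms are therefore at most $6B/\sqrt d$. By Lemma~\ref{lem:spectral}, replacing $W$ and $W'$ by~\eqref{eq:wbar} costs at most $CK\|v\|_q$. Finally,
\[ (\overline{W}V)_k=\frac{d^2}{6}(x_k-m)\,\sigma,\qquad(\overline{W}{}'V)_k=\frac{d^2}{2}\left(1+\frac{mx_k}{3}\right)\zeta\enspace . \]
This gives~\eqref{eq:split}. Since $\sum_iG_{aik}=0$, the signal of $\xi$ is
\[ -\frac{d}{6n}\sum_a\sum_{i,k\in a}x_iG_{aik}(x_k-m)=\frac{d}{6n}\sum_a\sum_{i,k\in a}G_{aik}(x_k-x_i)(x_k-m)=\lambda(x)\enspace . \]

Now consider $\LL\sigma$ and $\LL\zeta$. A move not adjacent to $\mu$ leaves $x_\mu$ unchanged, so the first line of~\eqref{eq:jump} cancels the second term of~\eqref{eq:flow} in expectation. The terms involving adjacent moves contribute $O(d\|v\|_1)$, and $\|v\|_1\le\|v\|_2$. What remains is the signal, or the mass, of $Mv$. Equation~\eqref{eq:split} now gives~\eqref{eq:dsigma}. The three rates of a violated clause always sum to $1$, so only clauses that meet the clause of $\mu$ contribute to $\sum_i\delta_{\mu i}$. This sum is therefore $O(d)$, which gives~\eqref{eq:dzeta}.

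In~\eqref{eq:dnorm}, the terms involving adjacent moves contribute at most $Cd\|v\|_q^q$, and $Mv$ contributes at most $q\|v\|_q^{q-1}\|Mv\|_q$. The remaining terms multiply $|v_\mu|^q$ by
\[ \sum_i\rho_{\mu i}\left[\left(1+\frac{\delta_{\mu i}}{\rho_{\mu i}}\right)^q-1-q\,\frac{\delta_{\mu i}}{\rho_{\mu i}}\right]\le C\sum_i\frac{\delta_{\mu i}^2}{\rho_{\mu i}}\enspace . \]
Let $\mu$ flip $j$. By (T4), this changes every other break count by at most $2$, and a nonzero $\rho_{\mu i}$ is a sum of at least $\max(1,u_i-2)$ nonzero rates. So (R1) gives $|\delta_{\mu i}|/\rho_{\mu i}\le CB/\sqrt d$. Moreover $\sum_i|\delta_{\mu i}|\le3\sum_k\sum_{a\ni k}\tau_a\le CB\Lambda$, where $k$ runs over the at most $4d$ neighbors of $j$. The right side above is thus at most $CB^2d\le CK$.
\end{proof}

\subsection{Leaving the midpoint}

\begin{proposition}\label{prop:escape}
Let $T=6\ln n/(c_0\Lambda)$ and suppose that $B\le d^{1/(100Q)}$. Start the search from a fixed assignment. Suppose that, with probability at least $1-n^{-Q}$, every assignment with $|m|<3\theta$ that it visits by time $T$ is responsive. Then w.h.p.\ it reaches $|m|\ge3\theta/2$ by time $T$, and within $O(n\ln n/\sqrt r)$ flips.
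\end{proposition}

\begin{proof}
We may assume that $|m|<3\theta/2$ initially. In each violated clause, give $v_0$ the value $1$ on one move with $x_\mu=-1$, the value $-1$ on one move with $x_\mu=1$, and $0$ on the third move. Then $\zeta_0=0$ and $\|v_0\|_\infty=1$, and $1/20\le\sigma_0\le1$ by~\eqref{eq:mean}.

Let $\kappa=c/B$ and $H=CB$, with $c$ small and $C$ large. The vector $v_0$ lies in the cone
\begin{equation}\label{eq:cone}
|\zeta|<\kappa\sigma,\qquad\|v\|_2<H\sigma,\qquad\|v\|_Q<n^{1/20}\sigma\enspace .
\end{equation}
The first two conditions make the signal grow, and the third ensures that no single move matters. The ratio $KH/(\kappa\Lambda)$ is $O(d^{-1/(100Q)})$, which is as small as we wish. So in the cone, at a responsive assignment, \eqref{eq:dsigma} gives
\begin{equation}\label{eq:growth}
\tfrac12c_0\Lambda\le\LL\sigma/\sigma\le2C_0\Lambda\enspace .
\end{equation}

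\emph{The vector stays in the cone.} Consider
\[ Y_1=\ln\sigma,\qquad Y_2=\zeta/\sigma,\qquad Y_3=\|v\|_2^2/\sigma^2,\qquad Y_4=\|v\|_Q^Q/\sigma^Q\enspace . \]
Stop the process at the first time $t_*$ at which $|m|\ge3\theta$, or the assignment is not responsive, or~\eqref{eq:cone} fails, or the martingale part of one of $Y_1,Y_2,Y_3$ exceeds $n^{-1/5}$ in absolute value.

Before $t_*$ we have $\|v\|_\infty\le N^{1/Q}\|v\|_Q\le n^{1/10}\sigma$. A move changes $O(d^3)$ coordinates of $v$, each by $O(\|v\|_\infty)$. Hence $Y_1$, $Y_2$ and $Y_3$ jump by at most $n^{-3/4}$, at total rate at most $rn$. Their drifts therefore obey the ordinary chain rule up to an error $n^{-1/3}$. Their martingale parts have predictable quadratic variation at most $n^{-1/2+o(1)}$ up to time $t_*\wedge T$. By Freedman's inequality~\cite{Fr}, the fourth way of stopping by time $T$ has probability $n^{-\omega(1)}$.

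By~\eqref{eq:dzeta} and~\eqref{eq:growth}, the drift of $Y_2$ points toward $0$ when $|Y_2|\ge\kappa/2$. By~\eqref{eq:dnorm} and~\eqref{eq:growth}, the drift of $Y_3$ is at most
\[ (CK-c_0\Lambda)Y_3+CB\Lambda\sqrt{Y_3}+n^{-1/3}\enspace , \]
which is negative when $Y_3\ge H^2/4$. The martingale parts are too small to carry $|Y_2|$ from $\kappa/2$ to $\kappa$, or $Y_3$ from $H^2/4$ to $H^2$. So the first two conditions of~\eqref{eq:cone} still hold at time $t_*\wedge T$.

Next consider $Y_4$. Each coordinate of $v$ is affected by $O(d^3)$ moves, so the absolute changes in $\|v\|_Q^Q$ caused by all the available moves sum to $O(d^3\|v\|_Q^Q)$. Since $\sigma$ has relative jumps at most $n^{-3/4}$, the quotient rule holds for $Y_4$ up to an error $o(Y_4)$. Thus
\[ \LL Y_4\le-\tfrac14Qc_0\Lambda\,Y_4+CB\Lambda\,Y_4^{1-1/Q}\le CB^Q\Lambda=n^{o(1)}\enspace . \]
So $\ex[Y_4(t_*\wedge T)]\le n^{o(1)}$. By Markov's inequality, the third condition of~\eqref{eq:cone} fails with probability at most $n^{-Q/20+o(1)}$. Altogether,
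\begin{equation}\label{eq:fail}
\Pr\bigl[t_*\le T\mbox{ and }|m(X_{t_*})|<3\theta\bigr]\le n^{-C_1-4+o(1)}\enspace .
\end{equation}
Integrating~\eqref{eq:growth} in the equation for $Y_1$ gives two further facts. At time $t_*\wedge T$ we always have $\sigma\le2n^{C_1}$, and so $\sum_\mu|v_\mu|\le NH\sigma\le n^{C_1+2}$. If $t_*>T$, then $\sigma_T\ge n^3/21$.

\emph{A large signal forces escape.} Let $f(x)$ be $m(x)$ truncated to the interval $[-2\theta,2\theta]$. Stop the martingale of Lemma~\ref{lem:mart} at $t_*\wedge T$. Its initial value is at most $2N$, since $|f|\le1$. We split its final expectation into three cases.

The event in~\eqref{eq:fail} contributes $o(1)$.

Suppose that $t_*\le T$ and $|m(X_{t_*})|\ge3\theta$. There is no return from $X_{t_*}$ or from any assignment one flip away, and more than $n^2$ flips occur by time $T$ with probability at most $e^{-n}$. So $D_\mu P_{T-t_*}f(X_{t_*})=O(e^{-\sqrt n})$ for every $\mu$. This case also contributes $o(1)$.

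Suppose that $t_*>T$. At $X_T$, let $\phi_+$ be the increase in $f$ when a $-1$ is flipped, and $\phi_-$ the decrease when a $+1$ is flipped. Both are nonnegative and $|\zeta|<\sigma$, so
\[ \langle v_T,Df(X_T)\rangle=\frac N2\bigl[\phi_+(\sigma+\zeta)+\phi_-(\sigma-\zeta)\bigr]\ge0\enspace . \]
If also $|m(X_T)|<3\theta/2$, then $\phi_\pm=2/n$, and this value is $2d\sigma_T\ge2dn^3/21$.

It follows that $\Pr[t_*>T\mbox{ and }|m(X_T)|<3\theta/2]=O(n^{-2})$. Together with~\eqref{eq:fail}, this proves the first claim. W.h.p.\ at most $2rnT=O(n\ln n/\sqrt r)$ flips occur by time $T$.
\end{proof}

\section{Running times}
\label{sec:times}

By Section~\ref{sec:picture}, the theorems follow once we verify the hypothesis of Proposition~\ref{prop:escape} for each rule and prove the lower bound in (a).

\subsection{The soft rule}

Here \emph{every} assignment with $|m|<3\theta$ is responsive. All partial derivatives of $\psi$ are at most $\beta$ in absolute value, so $\tau_a\le6\beta$. This gives (R1) with a constant $B$, and the upper bound in (R2).

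For the lower bound, \eqref{eq:mean} shows that all but $n/1000$ variables have $|b_i-d/8|\le C\sqrt d$. So at least $dn/30$ violated clauses consist entirely of such variables. For $i\ne k$ we have $\partial\psi_i/\partial b_k=p\beta w_iw_k$, where $w_i$ is the probability that a greedy step picks $i$. In these clauses the $w_i$ are bounded below, so $G_{aik}\ge c\beta$. Each of them contains a pair with $x_i\ne x_k$, and all terms of $\lambda(x)$ are nonnegative. Hence $\lambda(x)\ge c\beta d^2\ge c_0\Lambda$.

Proposition~\ref{prop:escape} therefore applies from every start. This proves the upper bounds of Theorem~\ref{thm:soft}.

\subsection{\walksat}
\label{sec:hard}

For \walksat\ we have $\tau_a\le1$, and $\tau_a=0$ unless $a$ is \emph{tied}, meaning that two of its break counts differ by at most $4$. An arbitrary assignment could have too many ties or too few. We show that the assignments actually visited do not, because most break counts have not yet been consulted.

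Let $d\ge\ln^{20}n$ and $T=O(\ln n/\Lambda)$. The constants $c_0$ and $C_0$ found below do not depend on the constant in $T$. Call an event \emph{overwhelmingly likely} if it fails with probability $n^{-\omega(1)}$. Let the number of clauses be Poisson with mean $rn$. Conditioning it to equal $rn$ multiplies probabilities by $O(\sqrt{rn})$, so it preserves overwhelmingly likely events. By Bernstein's inequality, (T1) fails with probability at most $e^{-n}$ in this model too.

Give each clause a Poisson clock of rate $1$. Each ring carries a uniform mark in $[0,1]$. If the clause is violated, we cut $[0,1]$ into intervals of lengths $\psi_i$ and let the mark select the move. Otherwise nothing happens. A variable is \emph{touched} if one of its clauses rings by time $T$. Put $h=\sqrt d\,\ln^3n$. By Chernoff's bound, the following are overwhelmingly likely.
\begin{enumerate}
\item[(F1)] Degrees are at most $2d$, and two variables share at most $\ln n$ clauses. There are at most $n\ln^2n/\sqrt d$ rings by time $T$, and $|m(X_0)|\le\theta$.
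\item[(F2)] Each variable is in at most $h$ clauses that contain another touched variable.
\item[(F3)] At all times up to $T$, every $u_i$ is at least $d/10$.
\end{enumerate}
For (F2), at most $8d^2$ clauses contain a neighbor of a given variable, and $O(\sqrt d\ln n)$ of them ring. For (F3), each literal is initially in at least $d/9$ clauses whose other two literals are false, and at most $h$ of these can change.

Let $\FF$ record $X_0$, the clauses that ring together with their rings and marks, and all clauses that contain a touched variable. The run up to time $T$ is determined by $\FF$. Given $\FF$, the clauses on untouched variables still form a Poisson process. Let $x$ be any assignment that is determined by $\FF$ and agrees with $X_0$ on the untouched variables. Let $\FF_x$ record, in addition to $\FF$, all clauses violated by $x$. A clause counts toward at most one break count, and $m(x)=o(1)$. We therefore have:
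\begin{quote}
$(*)$ Given $\FF_x$, the break counts at $x$ of the touched variables are fixed. Those of the untouched variables are independent, and each is a constant plus a Poisson variable of mean $(1/8+o(1))d$. In particular, each takes any given value with probability $O(1/\sqrt d)$.
\end{quote}
When we condition on $\FF_x$, we use (F1)--(F3) only for the clauses it records. The run visits at most $n$ assignments, so it suffices to show that each of them with $|m|<3\theta$ is overwhelmingly likely to be responsive. Let $x$ be one of these.

\emph{Condition (R1).} Fix $i$ and condition on $b_i$ as well. Set aside the at most $h$ clauses at $i$ that contain another touched variable. By $(*)$, each remaining violated clause at $i$ is tied with probability $O(1/\sqrt d)$. By (F1), these clauses can be split into $O(\ln n)$ families within which they share only $i$. The ties within a family are independent, so each family has $O(\sqrt d)$ of them, except with probability $e^{-c\sqrt d}$. Thus $i$ is in at most $2h$ tied violated clauses. By (F3), (R1) holds with $B=\ln^4n$.

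\emph{Condition (R2).} Given $\FF_x$, the quantity $\lambda(x)$ is a function of independent break counts, each of which affects it by $O(d^2/n)$. By Azuma's inequality it is overwhelmingly likely to be within $d$ of its conditional mean. We show that this mean has order $\Lambda$.

At most $3n\ln^5n$ clauses contain two touched variables. Each other violated clause is tied with probability $O(1/\sqrt d)$. So the mean is $O(\Lambda)$.

For the lower bound, \eqref{eq:mean} gives $\sum_k|b_k-d/8|=O(n\sqrt d)$ whenever (T1) holds. This sum has polynomially bounded second moment, and (T1) fails with probability at most $e^{-n}$. By the inequalities of Markov and Jensen, it is overwhelmingly likely that
\[ \sum_k\bigl|\,\ex[b_k\mid\FF_x]-d/8\,\bigr|=O(n\sqrt d)\enspace . \]
Then all but $n/1000$ variables are untouched and have conditional mean within $C\sqrt d$ of $d/8$. At least $dn/30$ violated clauses consist entirely of such variables. Name the variables of one of these clauses $i,k,l$, with $x_i\ne x_k$. By $(*)$ and the local limit theorem for the Poisson distribution, $b_i=b_k<b_l$ with probability at least $c/\sqrt d$. In that case $G_{aik}=p/2$. All terms of $\lambda(x)$ are nonnegative, so the mean is at least $c\Lambda$.

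This fixes $c_0$ and $C_0$, and with them $Q$ and $T$. If $d\ge(\ln n)^{400Q}$, then $B\le d^{1/(100Q)}$. By Markov's inequality, w.h.p.\ the formula and the initial assignment satisfy the hypothesis of Proposition~\ref{prop:escape}. This proves the upper bound in Theorem~\ref{thm:hard}(a). That bound is $o(n)$, so (b) follows from Section~\ref{sec:picture}.

\subsection{The lower bound}

We treat both rules together, driving the search by clocks and marks as above. For \walksat\ we keep the Poisson model. Negating all signs and the initial assignment preserves their joint distribution, so $\ex[m(X_t)]=0$. We bound the variance by changing one ingredient of the run. We either resample one initial value, or add a random clause with its clock (in the Poisson model), or resample one clock or transpose two random entries of one permutation (in the regular model).

Let $X'_t$ be the altered run and $\pi'$ its rates. Let $\Delta_t$ be one plus the Hamming distance between $X_t$ and $X'_t$. It increases by at most $2$ at a time, and at rate at most
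\[ Z_t=2+\sum_\mu|\pi_\mu(X_t)-\pi'_\mu(X'_t)|\enspace . \]
We claim that for $t\le T$,
\begin{equation}\label{eq:damage}
\ex[\Delta_tZ_t]\le C\Lambda\,\ex[\Delta_t^2]\enspace .
\end{equation}
The change in the formula affects $O(1)$ break counts and contributes $O(d)$ to $Z_t$. Now pass from $X_t$ to $X'_t$ one variable at a time. Flipping $j$ at an intermediate assignment $x$ contributes $O(d)$ through the clauses that contain $j$. Its remaining effect consists of at most $4d$ unit changes in break counts, each of which concerns at most $2d$ clauses. For the soft rule each such clause contributes $O(\beta)$. The total is $O(\Lambda)$, which gives~\eqref{eq:damage}.

For \walksat, declare the variables involved in the alteration to be touched. Both runs, the intermediate assignments and the unit changes are then determined by $\FF$. A unit change in $b_k$ affects a clause only if $b_k$ is, at that point, within $1$ of another of its break counts $b_l$. Given $\FF_x$, this has probability $O(1/\sqrt d)$ by $(*)$, unless $k$ and $l$ are both touched. By (F2) there are at most $2h^2\le\Lambda$ cases of the latter kind. So each variable flipped contributes $O(\Lambda)$ in conditional expectation. The failure of (F1) or (F2) adds only $n^{-\omega(1)}$, and~\eqref{eq:damage} follows.

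Gronwall's inequality now gives $\ex[\Delta_t^2]\le4e^{C\Lambda t}$. Apply the Efron--Stein inequality, together with the Poincar\'e inequality for a Poisson process~\cite{LP} or for random transpositions~\cite{DS}. These bound the variance of $m(X_t)$ by $O(dn)$ times the largest mean square change caused by one alteration. Hence
\[ \ex[m(X_t)^2]\le Cd\,e^{C\Lambda t}/n\le n^{-19/20+o(1)}\qquad\mbox{for }t\le T_-=c\ln n/\Lambda\enspace . \]
Use Chebyshev's inequality at level $n^{-1/20}$ on a grid of times with spacing $n^{-1/10}$. It is overwhelmingly likely that at most $2rn^{9/10}$ clocks ring between any two consecutive grid points. So $|m(X_t)|\le2n^{-1/20}<1/\sqrt r$ for all $t\le T_-$, except with probability $n^{-3/4+o(1)}$. This is small enough to survive conditioning on the number of clauses. During this time at least $dn/25$ clauses are violated, so w.h.p.\ the search makes at least $dnT_-/30=\Omega(n\ln n/\sqrt r)$ flips. This completes the proofs of Theorems~\ref{thm:hard} and~\ref{thm:soft}.

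\section{Conclusions}

In the regimes covered here, hiding a complementary pair delays local search by $\Theta(n\ln n/\sqrt r)$ flips. Any fixed proportion of greedy steps amplifies the search's own fluctuations until one hidden assignment dominates. Whether the search then finishes depends on whether that proportion exceeds $1/4$.

The following questions remain open.
\begin{enumerate}
\item Does Theorem~\ref{thm:hard}(a) hold at large constant density? Our criterion requires (T2) and (R1) at every variable. At constant density, one would have to allow a small fraction of variables with high degree or many ties.
\item Is the waiting time concentrated around a constant multiple of $n\ln n/\sqrt r$?
\item At what density does the midpoint become unstable? In particular, is it already unstable at $r=4.25$, where~\cite{AJM} observed polynomial median running times?
\end{enumerate}

\begin{thebibliography}{99}

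\bibitem{AJM} D.~Achlioptas, H.~Jia and C.~Moore, \emph{Hiding satisfying assignments: two are better than one}, arXiv:cs/0503046.

\bibitem{ABS} M.~Alekhnovich and E.~Ben-Sasson, \emph{Linear upper bounds for random walk on small density random 3-CNFs}, SIAM J. Comput. 36 (2007).

\bibitem{BS} A.~Balint and U.~Sch\"oning, \emph{Choosing probability distributions for stochastic local search and the role of make versus break}, Proc. SAT 2012.

\bibitem{B+} P.~Berenbrink, A.~Coja-Oghlan, C.~Cooper, T.~G\"otte, L.~Hintze and P.~Zakharov, \emph{WalkSAT is linear on random 2-SAT}, arXiv:2412.04156.

\bibitem{BSk} A.~Bulatov and E.~Skvortsov, \emph{Phase transition for Local Search on planted SAT}, arXiv:0811.2546.

\bibitem{CJ} D.~Chafa\"{\i} and A.~Joulin, \emph{Intertwining and commutation relations for birth--death processes}, Bernoulli 19 (2013).

\bibitem{CF} A.~Coja-Oghlan and A.~Frieze, \emph{Analyzing Walksat on random formulas}, SIAM J. Comput. 43 (2014).

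\bibitem{DS} P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete 57 (1981).

\bibitem{FPV} V.~Feldman, W.~Perkins and S.~Vempala, \emph{On the complexity of random satisfiability problems with planted solutions}, SIAM J. Comput. 47 (2018).

\bibitem{Fr} D.~Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. 3 (1975).

\bibitem{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi, \emph{On the second eigenvalue in random regular graphs}, Proc. STOC 1989.

\bibitem{GS} G.~Goel and A.~Sah, \emph{Majority dynamics on sparse random graphs}, arXiv:2609.14957.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X.~Wu, \emph{Locally stationary distributions: a framework for analyzing slow-mixing Markov chains}, arXiv:2405.20849.

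\bibitem{sym} \emph{Mixing of symmetry-aware Markov chains}, arXiv:2612.35953.

\bibitem{PS} V.~Paliy and Y.~Sohn, \emph{Rapid mixing within a phase for Ising models}, arXiv:2610.23777.

\bibitem{SKC} B.~Selman, H.~Kautz and B.~Cohen, \emph{Noise strategies for improving local search}, Proc. AAAI 1994.

\end{thebibliography}

\end{document}
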